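\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\FACE}{\hat\Delta_{\mathrm{FACE}}}
\newcommand{\V}{\hat{\mathcal{V}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf A Short Proof of Asymptotic Normality for Federated Adaptive Causal Estimation (FACE)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borrowing data from other study sites can sharpen the estimate of a treatment effect, provided that biased sites do not distort the inference. The FACE estimator of Han, Hou, Cho, Duan and Cai chooses site weights by minimizing an estimated variance under an adaptive $L_1$ penalty. Their main theorem states that the studentized estimator is asymptotically standard normal, and their proof rests on exact selection of the unbiased sites. We give a proof with no selection step. One comparison of objective values places the FACE weights within $O_p(\lambda/N)$ of the unpenalized weights of an analyst who knows the unbiased sites, where $\lambda$ is the penalty level and $N$ the sample size. For the prescribed $\lambda$, this distance is $o_p(N^{-1/2})$, so it is negligible even when multiplied by a fixed bias. The scalar central limit theorem and Slutsky's lemma finish the argument. The proof needs no convergence rates for the variance estimators and allows singular covariance matrices at the target sites.
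\end{abstract}

\noindent{\it Keywords:} Adaptive weighting, Basic inequality, Double robustness, Federated learning

\section{Introduction}

Multi-site studies often have a trustworthy but noisy estimate from a target population, together with estimates from source sites that may be biased. Han et al.\ (2021) proposed Federated Adaptive Causal Estimation (FACE) to combine these estimates using only summary statistics. Following Cheng and Cai (2021), who combined a trial with an observational study, FACE uses a penalty of adaptive lasso type (Zou 2006). Each source is penalized according to its squared disagreement with the target. Theorem 1 of Han et al.\ shows that the usual Wald interval remains valid after this data-driven weighting.

The original proof goes through five lemmas, and its main work is an oracle property for the weights. It introduces a second penalized problem, restricted to the unbiased sites. It locates the solution of that problem by uniform approximation of the objective and convexity. It then checks the Karush--Kuhn--Tucker conditions to show that this solution also solves the full problem, so that biased sites receive weight exactly zero. Related federated estimators have since been analyzed by Han, Shen and Zubizarreta (2023), Liu et al.\ (2025), and Cao and Yang (2025).

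Our tools come from penalized regression and estimator averaging. Comparing a penalized objective at two points is the basic inequality of lasso theory (B\"uhlmann and van de Geer 2011, Chapter 6). Fan, Xue and Zou (2014, Theorem 1) show that a weighted lasso equals the unpenalized oracle estimator when its penalty factors vanish on the true support and dominate the gradient elsewhere. Bounds that allow nonzero factors on the support appear in the analysis of reweighted $L_1$ methods (Fan et al.\ 2018; Pan, Sun and Zhou 2021). Our Lemma \ref{lem:compare} is an elementary quadratic version of these bounds, and we claim no novelty for it. Lavancier and Rochet (2016) study the asymptotic equivalence of averaging with estimated and with optimal weights in the absence of a penalty.

Our contribution is the observation that, for FACE, this one inequality can replace the whole oracle property. First, the comparison point solves a linear system, so its convergence is immediate. Second, the inequality bounds the distance to that point by the penalty factors of the unbiased sites, which are $o_p(N^{-1/2})$. At that precision it does not matter whether any weight is exactly zero. The restricted penalized problem, its consistency argument and the Karush--Kuhn--Tucker verification therefore all disappear. Third, the argument works under weaker rate and eigenvalue conditions. It uses no lemma of Han et al., and from probability theory it needs only the law of large numbers, the scalar central limit theorem, continuous mapping and Slutsky's lemma.

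Section \ref{sec:setting} fixes notation and Section \ref{sec:method} recalls the estimator. Section \ref{sec:theory} states the results and Section \ref{sec:discuss} comments on their scope. Complete proofs follow in the Supplementary Material.

\section{Setting and Notation}\label{sec:setting}

We observe $N$ independent copies of $(Y,X,A,R)$, consisting of an outcome, covariates, a binary treatment and a site label. The sites form a target set $\T$ of size $J\ge1$ and a disjoint source set $\Sc$ of size $K\ge0$. The letters $t$, $s$ and $k$ index target sites, source sites and all sites. The distribution of an observation stays fixed as $N\to\infty$.

Site $k$ has $n_k$ observations, and $\Pn_k$ denotes the sample average over them. Put
\[
p_k=\Pr(R=k),\qquad \rho_t=\Pr(R=t\mid R\in\T),\qquad \hat\rho_t=n_t\Big/\sum_{t'\in\T}n_{t'}.
\]
We write $\|\cdot\|$ for the Euclidean norm and $\leadsto$ for convergence in distribution. The potential outcomes $Y^{(0)},Y^{(1)}$ are integrable in the target population, and the estimand is the target average treatment effect
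\[
\Delta_\T=\E\{Y^{(1)}-Y^{(0)}\mid R\in\T\}.
\]
The identification conditions are those of Han et al.

\begin{assumption}\label{as:causal}
There is an $\varepsilon>0$ such that the following hold for all $a$, $x$ and $k$.
\begin{enumerate}[label=(\alph*)]
\item $Y=Y^{(A)}$.
\item $\varepsilon<\Pr(A=a\mid X=x,R=k)<1-\varepsilon$.
\item $\Pr(R=k\mid X=x)>\varepsilon$.
\item In the population formed by the target sites and some subset of the sources, $(Y^{(0)},Y^{(1)})$ is independent of $(A,R)$ given $X$.
\end{enumerate}
\end{assumption}

The sites fit working models for the propensity score (PS) and outcome regression (OR),
\[
\hat\pi_k(a,x)=\pi_k(a,x;\hat\alpha_k),\qquad \hat m_k(a,x)=m(a,x;\hat\beta_{a,k}).
\]
These models may be misspecified. As usual for doubly robust estimation, the target fits are understood to have limits. That is, $\hat\pi_t$ and $\hat m_t$ converge uniformly in probability to nonrandom functions $\bar\pi_t$ and $\bar m_t$, with $\inf\bar\pi_t>0$ and $\bar m_t(a,X)$ integrable at site $t$.

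\begin{remark}\label{rem:fits}
This convention holds when the covariates lie in a compact set, the models are continuous with $\pi_t>0$, and the fitted parameters converge. Han et al.\ leave it implicit: they use classical parametric fits with limits $\bar\alpha,\bar\beta$ and take the consistency of the target-only estimator from Bang and Robins (2005). We use the convention only to prove that same fact, in Lemma \ref{lem:dr}.
\end{remark}

\section{Method}\label{sec:method}

We recall the three steps of the construction of Han et al.

\subsection{Step 1: The Target Estimator}

The target-only estimator is $\hat M+\hat\delta_\T$, where
\[
\hat M=\sum_t\hat\rho_t\,\Pn_t\{\hat m_t(1,X)-\hat m_t(0,X)\},\qquad
\hat\delta_\T=\sum_t\hat\rho_t\,\Pn_t\left[\frac{2A-1}{\hat\pi_t(A,X)}\{Y-\hat m_t(A,X)\}\right].
\]
For a fixed vector of basis functions $\psi=\psi(X)$, site $t$ broadcasts $\hat\theta_t=(\Pn_t\psi^\top,\hat\beta_{1,t}^\top,\hat\beta_{0,t}^\top)^\top$. It also reports an estimate $\hat\Sigma_t$ of the covariance matrix $\Sigma_t$ in Assumption \ref{as:reg} below.

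\subsection{Step 2: The Source Augmentations}

For each $t$, source $s$ finds $\hat\gamma_{ts}$ by solving $\Pn_s(e^{\gamma^\top\psi}\psi)=\Pn_t\psi$. It then computes
\[
\hat\delta_s=\sum_t\hat\rho_t\,\Pn_s\left[e^{\hat\gamma_{ts}^\top\psi}\,\frac{2A-1}{\hat\pi_s(A,X)}\{Y-\hat m_t(A,X)\}\right].
\]
It also reports an estimate $\hat\sigma_s^2$ of the variance of $\sqrt{n_s}\,\hat\delta_s$ given the target data, and estimates $\hat d_{ts}$ of the derivatives of $\hat\delta_s$ with respect to $\hat\theta_t$.

\subsection{Step 3: Penalized Aggregation}

Let $D\in\R^K$ have entries $D_s=\hat\delta_s-\hat\delta_\T$. For weights $\eta\in\R^K$, the combined estimator and its estimated variance, scaled by $N$, are
\[
\hat\Delta(\eta)=\hat M+\hat\delta_\T+\eta^\top D,\qquad
\hat L(\eta)=\sum_s\frac{N}{n_s}\,\eta_s^2\hat\sigma_s^2+\sum_t\frac{N}{n_t}\,\hat h_t(\eta)^\top\hat\Sigma_t\hat h_t(\eta),
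\]
where $\hat h_t(\eta)=\big(\hat\rho_t,\ \hat\rho_t(1-\sum_s\eta_s),\ \sum_s\eta_s\hat d_{ts}^\top\big)^\top$. FACE is defined by
\begin{equation}\label{eq:face}
\hat\eta=\argmin_{\eta\in\R^K}\Big\{\hat L(\eta)+\lambda\sum_sD_s^2|\eta_s|\Big\},\qquad
\FACE=\hat\Delta(\hat\eta),\qquad \V=\hat L(\hat\eta).
\end{equation}
Han et al.\ take $\lambda\asymp N^\nu$ with $0<\nu<1/2$. We will see that $\hat\eta$ is uniquely defined and $\V>0$ with probability tending to one. Definitions outside this event are irrelevant.

\begin{remark}
We have corrected two misprints in Han et al.\ (2021). Their display (10) omits the square on $\hat\eta_s$, whereas their proof uses $\V=\hat L(\hat\eta)$. Their formula for $\hat h_t$ has one sum over the unknown set of informative sources, which the algorithm must take over all of $\Sc$.
\end{remark}

\section{Theoretical Guarantees}\label{sec:theory}

Section \ref{ssec:normal} contains the main theorem. Section \ref{ssec:select} recovers the oracle property as a by-product.

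\subsection{Asymptotic Normality of FACE}\label{ssec:normal}

\begin{assumption}\label{as:reg}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item (Asymptotic linearity) There are constants $\bar M,\bar\delta_\T,\bar\delta_s,\bar\theta_t,d_{ts}$ such that, up to remainders $o_p(N^{-1/2})$,
\begin{align*}
\hat M-\bar M&=\sum_t\hat\rho_t\,\Pn_t\zeta, &
\hat\delta_\T-\bar\delta_\T&=\sum_t\hat\rho_t\,\Pn_t\xi_\T,\\
\hat\theta_t-\bar\theta_t&=\Pn_t\vartheta, &
\hat\delta_s-\bar\delta_s&=\Pn_s\xi_s+\sum_td_{ts}^\top(\hat\theta_t-\bar\theta_t).
\end{align*}
The influence functions $\zeta,\xi_\T,\vartheta,\xi_s$ have mean zero at each site where they are averaged.
\item (Variances) With $U=(\zeta,\xi_\T,\vartheta^\top)^\top$, the quantities $\Sigma_t=\Var(U\mid R=t)$ and $\sigma_s^2=\Var(\xi_s\mid R=s)$ are finite. Moreover, $\sigma_s^2>0$ and $\Var(\zeta+\xi_\T\mid R=t)>0$.
\item (Auxiliary estimators) $\hat\Sigma_t$, $\hat\sigma_s^2$ and $\hat d_{ts}$ converge in probability to $\Sigma_t$, $\sigma_s^2$ and $d_{ts}$.
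\item (One correct model) At each target site, $\hat\pi_t$ is uniformly consistent for the true PS or $\hat m_t$ is uniformly consistent for the true OR.
\end{enumerate}
\end{assumption}

These conditions follow from Assumption 2 of Han et al. Part (a) restates their expansions, part (b) follows from their variance and eigenvalue bounds, and parts (c) and (d) replace their root-$N$ rates by consistency. Allowing $\Sigma_t$ to be singular is useful, since it is singular whenever $\psi$ contains an intercept.

\begin{remark}
Han et al.\ describe the influence functions as having mean zero. We read this site by site, as their variance calculation does. The distinction arises only for $J\ge2$, and centering merely in the pooled target population would not suffice. Indeed, take $K=0$ and $W=\zeta+\xi_\T$. The asymptotic variance would then be $\Var(W)$, while $\V$ would converge to $\E\{\Var(W\mid R)\}$.
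\end{remark}

Let $b_s=\bar\delta_s-\bar\delta_\T$ be the limiting bias of source $s$, and let $\Sc^*=\{s:b_s=0\}$. Write $\R^{\Sc^*}$ for the subspace of vectors in $\R^K$ that vanish outside $\Sc^*$; it is $\{0\}$ if $\Sc^*$ is empty. The population version of $\hat L$ is
\begin{equation}\label{eq:L}
L(\eta)=\sum_s\frac{\eta_s^2\sigma_s^2}{p_s}+\sum_t\frac{h_t(\eta)^\top\Sigma_th_t(\eta)}{p_t},
\end{equation}
where $h_t$ is $\hat h_t$ with $\rho_t,d_{ts}$ in place of $\hat\rho_t,\hat d_{ts}$. The first sum is a positive definite quadratic form. The second is convex and nonnegative, and at $\eta=0$ it equals $\sum_t\rho_t^2\Var(\zeta+\xi_\T\mid R=t)/p_t>0$. Hence $L$ is a strictly convex quadratic that is positive everywhere. Let $\bar\eta$ be its minimizer over $\R^{\Sc^*}$.

\begin{theorem}[Han et al.\ 2021, Theorem 1]\label{thm:main}
Suppose that Assumptions \ref{as:causal} and \ref{as:reg} hold, $\lambda\to\infty$ and $\lambda=o(N^{1/2})$. Then
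\[
\sqrt N(\FACE-\Delta_\T)\leadsto\mathcal N\big(0,L(\bar\eta)\big)
\qquad\text{and}\qquad \V\to_pL(\bar\eta)>0.
\]
In particular, $\FACE\to_p\Delta_\T$ and
\[
\sqrt{N/\V}\,(\FACE-\Delta_\T)\leadsto\mathcal N(0,1).
\]
\end{theorem}

\begin{corollary}\label{cor:ci}
Let $z_{\alpha/2}$ be the upper $\alpha/2$ standard normal quantile. In the setting of Theorem \ref{thm:main}, the interval $\FACE\pm z_{\alpha/2}(\V/N)^{1/2}$ contains $\Delta_\T$ with probability tending to $1-\alpha$.
\end{corollary}

Both statements are proved in Supplement \ref{ssec:proof-main}. We compare $\hat\eta$ with the minimizer $\tilde\eta$ of the \emph{unpenalized sample} loss $\hat L$ over $\R^{\Sc^*}$. Moving away from $\tilde\eta$ in a biased coordinate costs more in penalty than it can save in variance. In an unbiased coordinate the derivative of $\hat L$ is exactly zero, so the only possible saving comes from a penalty factor of order $\lambda/N$. The sampling error in $\hat L$ does not enter the bound, because both weight vectors are computed from the same $\hat L$.

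\subsection{Exact Selection and Relative Efficiency}\label{ssec:select}

The following result is not used in the proof of Theorem \ref{thm:main}. It shows that the intermediate conclusions of Han et al.\ remain available, and it widens the range of $\lambda$.

\begin{proposition}\label{prop:select}
Suppose that Assumptions \ref{as:causal} and \ref{as:reg} hold, $\lambda\to\infty$ and $\lambda=o(N)$. Then $\Pr(\hat\eta\in\R^{\Sc^*})\to1$ and all conclusions of Theorem \ref{thm:main} hold. If also $\lambda=O(N^{1/2})$ and the errors in Assumption \ref{as:reg}(c) are $O_p(N^{-1/2})$, then $\|\hat\eta-\bar\eta\|=O_p(N^{-1/2})$.
\end{proposition}

See Supplement \ref{ssec:proof-select} for the proof. As Han et al.\ observed, the target-only estimator has asymptotic variance $L(0)\ge L(\bar\eta)$. By strict convexity, FACE improves on it exactly when $\bar\eta\ne0$.

\section{Discussion}\label{sec:discuss}

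Each of the two conditions on $\lambda$ in Theorem \ref{thm:main} has one role. Divergence makes the penalty dominate the gradient at biased sites. The bound $\lambda=o(N^{1/2})$ makes the remaining perturbation, of order $\lambda/N$, smaller than the standard error.

Like the original theorem, the result is pointwise in the data distribution and concerns a fixed number of sites. It does not cover biases that shrink with $N$, which Han et al.\ note can lead to undercoverage. Nor does it show that a cross-validated $\lambda$ falls in the required range.

\clearpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs}

Section \ref{ssec:proof-fixed} writes out two standard calculations that do not involve the penalty. Section \ref{ssec:proof-compare} gives the comparison inequality, and the last two sections deduce the results of the main text. Throughout, $n_k/N\to_pp_k>0$ and $\hat\rho_t\to_p\rho_t$, by the law of large numbers and Assumption \ref{as:causal}(c).

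\subsection{Double Robustness and Fixed Weights}\label{ssec:proof-fixed}

The first lemma is the classical double robustness calculation (Robins, Rotnitzky and Zhao 1994; Bang and Robins 2005).

\begin{lemma}\label{lem:dr}
Under Assumptions \ref{as:causal} and \ref{as:reg}, $\bar M+\bar\delta_\T=\Delta_\T$.
\end{lemma}

\begin{proof}
We have $\hat M+\hat\delta_\T=\sum_t\hat\rho_t(\hat\mu_{t,1}-\hat\mu_{t,0})$, where
\[
\hat\mu_{t,a}=\Pn_t\big\{\hat m_t+1(A=a)(Y-\hat m_t)/\hat\pi_t\big\}
\]
and all functions are evaluated at $(a,X)$. Replacing the fits by their uniform limits changes this average by at most $o_p(1)\,\Pn_t(1+|Y|+|\bar m_t|)=o_p(1)$. Let $\pi_t^*$ and $m_t^*$ be the true PS and OR. The law of large numbers and conditioning on $X$ give
\[
\hat\mu_{t,a}\to_p\E\big\{m_t^*+(\pi_t^*/\bar\pi_t-1)(m_t^*-\bar m_t)\mid R=t\big\}.
\]
The product vanishes by Assumption \ref{as:reg}(d), and $\E(m_t^*\mid R=t)=\E(Y^{(a)}\mid R=t)$ by Assumption \ref{as:causal}. Thus $\hat M+\hat\delta_\T\to_p\Delta_\T$. By Assumption \ref{as:reg}(a), this limit is also $\bar M+\bar\delta_\T$.
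\end{proof}

\begin{lemma}\label{lem:clt}
Under Assumptions \ref{as:causal} and \ref{as:reg}, for every fixed $\eta\in\R^K$,
\[
\sqrt N\{\hat\Delta(\eta)-\Delta_\T-\eta^\top b\}\leadsto\mathcal N\big(0,L(\eta)\big).
\]
\end{lemma}

\begin{proof}
Insert Assumption \ref{as:reg}(a) into $\hat\Delta(\eta)=\hat M+(1-\sum_s\eta_s)\hat\delta_\T+\sum_s\eta_s\hat\delta_s$. By Lemma \ref{lem:dr}, the constants add up to $\Delta_\T+\eta^\top b$. The centered averages are $O_p(N^{-1/2})$, so sample proportions may be replaced by their limits:
\begin{align*}
\hat\Delta(\eta)-\Delta_\T-\eta^\top b
&=\sum_th_t(\eta)^\top\Pn_tU+\sum_s\eta_s\Pn_s\xi_s+o_p(N^{-1/2})\\
&=\frac1N\sum_{i=1}^N\phi_i+o_p(N^{-1/2}).
\end{align*}
Here $\phi=h_t(\eta)^\top U/p_t$ when $R=t$, and $\phi=\eta_s\xi_s/p_s$ when $R=s$. The $\phi_i$ are independent and identically distributed with mean zero and variance \eqref{eq:L}. Apply the central limit theorem.
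\end{proof}

\subsection{A Comparison Inequality}\label{ssec:proof-compare}

\begin{lemma}\label{lem:compare}
Let $q$ be a quadratic polynomial on $\R^K$ with $\nabla^2q\succeq2cI$, where $c>0$. Let $\tilde\eta$ minimize $q$ over $\R^{\Sc^*}$, and put $g=\nabla q(\tilde\eta)$. Let $w_s\ge0$ for all $s$, with $w_s\ge|g_s|$ for $s\notin\Sc^*$. Then $F(\eta)=q(\eta)+\sum_sw_s|\eta_s|$ has a unique minimizer $\hat\eta$ on $\R^K$, and
\[
\|\hat\eta-\tilde\eta\|\le\frac1c\sum_{s\in\Sc^*}w_s.
\]
\end{lemma}

\begin{proof}
The minimizer exists and is unique because $F$ is continuous, coercive and strictly convex. Put $u=\hat\eta-\tilde\eta$. Since $g_s=0$ for $s\in\Sc^*$ and $\tilde\eta_s=0$ for $s\notin\Sc^*$,
\begin{align*}
0\ge F(\hat\eta)-F(\tilde\eta)
&\ge c\|u\|^2+\sum_{s\notin\Sc^*}\big(g_su_s+w_s|u_s|\big)-\sum_{s\in\Sc^*}w_s|u_s|\\
&\ge c\|u\|^2-\|u\|\sum_{s\in\Sc^*}w_s.\qedhere
\end{align*}
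\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:ci}}\label{ssec:proof-main}

By Assumption \ref{as:reg}(c), the coefficients of the quadratic $\hat L$ converge in probability to those of the strictly convex quadratic $L$. Hence, for some constant $c>0$, we have $\nabla^2\hat L\succeq2cI$ with probability tending to one. Let $\tilde\eta$ minimize $\hat L$ over $\R^{\Sc^*}$. It solves a linear system whose coefficients converge to those of the nonsingular system for $\bar\eta$. Therefore $\tilde\eta\to_p\bar\eta$ and $\nabla\hat L(\tilde\eta)=O_p(1)$.

Applying Lemma \ref{lem:clt} at each coordinate vector and at $0$, and subtracting, gives $D-b=O_p(N^{-1/2})$. So $w_s=\lambda D_s^2$ is $O_p(\lambda/N)$ for $s\in\Sc^*$ and tends to infinity in probability for $s\notin\Sc^*$. With probability tending to one, Lemma \ref{lem:compare} thus applies to \eqref{eq:face} with $q=\hat L$, and
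\begin{equation}\label{eq:close}
\|\hat\eta-\tilde\eta\|=O_p(\lambda/N).
\end{equation}
Since $\tilde\eta^\top b=\bar\eta^\top b=0$ and $D=O_p(1)$,
\[
\FACE-\hat\Delta(\bar\eta)
=\underbrace{(\hat\eta-\tilde\eta)^\top D}_{O_p(\lambda/N)}
+\underbrace{(\tilde\eta-\bar\eta)^\top(D-b)}_{o_p(1)\,O_p(N^{-1/2})}
=o_p(N^{-1/2}).
\]
Lemma \ref{lem:clt} at $\bar\eta$ now gives $\sqrt N(\FACE-\Delta_\T)\leadsto\mathcal N(0,L(\bar\eta))$. Also $\hat\eta\to_p\bar\eta$ by \eqref{eq:close}, so $\V=\hat L(\hat\eta)\to_pL(\bar\eta)>0$. Slutsky's lemma yields the studentized limit, and with it the coverage statement. \qed

\subsection{Proof of Proposition \ref{prop:select}}\label{ssec:proof-select}

The derivation of \eqref{eq:close} used no upper bound on $\lambda$. For $\lambda=o(N)$ we therefore still have $\hat\eta\to_p\bar\eta$, and so $\nabla\hat L(\hat\eta)=O_p(1)$. If $\hat\eta_s\ne0$, the objective in \eqref{eq:face} is differentiable in $\eta_s$ at $\hat\eta$, which forces $w_s=|\partial_s\hat L(\hat\eta)|$. For $s\notin\Sc^*$ this equality has probability tending to zero, because $w_s\to_p\infty$. Thus $\hat\eta\in\R^{\Sc^*}$ with probability tending to one. On that event
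\[
\FACE-\hat\Delta(\bar\eta)=(\hat\eta-\bar\eta)^\top(D-b)=o_p(N^{-1/2}),
\]
and the conclusions of Theorem \ref{thm:main} follow as above.

Under the additional rate conditions, the coefficients of $\hat L$ have errors $O_p(N^{-1/2})$, since $n_k/N-p_k$ has that order too. The solution of a nonsingular linear system is a smooth function of its coefficients, so $\|\tilde\eta-\bar\eta\|=O_p(N^{-1/2})$. Together with \eqref{eq:close}, this proves the last claim. \qed

\end{document}
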